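# How Far Is a Tensor Variational Inequality from an Optimization Problem?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tensor variational inequality (TVI) of a symmetric strictly positive definite tensor is equivalent to minimizing a polynomial. We ask what remains of this equivalence without symmetry. For matrices nothing remains, since the skew part is unconstrained. We show that in every even order $m\ge4$, monotonicity alone forces the Hölder inequality
$$(y^\top\mathcal Ax^{m-1})^m\le\rho_m(\mathcal Ax^m)^{m-1}\mathcal Ay^m,$$
with a constant independent of the tensor and the dimension. The best constant satisfies $\rho_4=16$ and $\rho_m\sim 2em$. It determines exactly how far the solution of the TVI can be from optimal. We characterize the feasible sets containing $0$ for which strict positive definiteness on the set alone gives such a guarantee. We also prove that the norm of $x\mapsto\mathcal Ax^{m-1}$ is at most $m/(m-2)$ times the norm of its form, which is sharp, and that symmetrization preserves strict positive definiteness exactly in orders two and four.

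**Key words:** Tensor variational inequality, strictly positive definite tensor, symmetric part, Hölder inequality, price of anarchy.

**AMS subject classifications:** 90C33, 15A69, 47H05.

## 1 Introduction

Let $\mathcal A$ be a real tensor of order $m$ and dimension $n$, let $q\in\mathbb R^n$, and let $X\subseteq\mathbb R^n$ be closed and convex. The tensor variational inequality TVI$(X,\mathcal A,q)$ asks for $x^*\in X$ such that
$$\langle y-x^*,\mathcal A(x^*)^{m-1}+q\rangle\ge0\quad\text{for all }y\in X.\tag{1.1}$$
Wang, Huang and Qi [9] studied this problem and introduced strictly positive definite tensors, namely those for which $x\mapsto\mathcal Ax^{m-1}$ is strictly monotone. They proved unique solvability for these tensors when $0\in X$. One of their motivations was the polynomial optimization problem
$$f_*:=\inf_{x\in X}f(x),\qquad f(x):=\tfrac1m\mathcal Ax^m+q^\top x,\tag{1.2}$$
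which is equivalent to (1.1) when $\mathcal A$ is symmetric and $f$ is convex [9, Proposition 3.1].

Their solvability theorem does not require symmetry, but the link with (1.2) does. Indeed, $f$ depends only on the symmetric part of $\mathcal A$. When $m=2$, adding a skew matrix changes (1.1) while preserving both $f$ and strict monotonicity. This suggests a question: *how asymmetric can a strictly positive definite tensor of higher order be, and how well does the solution of its TVI solve (1.2)?*

Comparisons of this kind are studied under the name of the price of anarchy. For asymmetric nonlinear costs, Perakis [8] and Han, Sun and Ang [7] obtained bounds involving parameters that measure the asymmetry of the Jacobian and the nonlinearity of the cost. On the tensor side, Banach's theorem [1] and El Khadir's generalized Cauchy–Schwarz inequalities for convex forms [5] bound a tensor by its form, but both concern symmetric tensors. A related qualitative property of monotone operators is rectangularity [2,3].

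We prove bounds that depend on the order alone. For $q=0$, the worst possible ratio $f(x^*)/f_*$ over strictly positive definite tensors is infinite for $m=2$, exactly $16$ for $m=4$, and $(2e+o(1))m$ for large even $m$. For arbitrary $q$ and $0\in X$, the solution always attains a fixed fraction of the nonpositive optimal value. The best such fraction is $2^{-4/3}$ for $m=4$, and it tends to $1$ as $m\to\infty$.

Two of our devices are borrowed. Restricting to a plane and certifying an inequality by a positive combination of derivative values follows the treatment of convex forms in [5]. Deriving an efficiency bound from an estimate on $y^\top\mathcal Ax^{m-1}$ is standard in work on the price of anarchy [4,8].

Section 2 collects definitions and elementary facts. Section 3 compares a tensor with its symmetric part. Section 4 proves the Hölder inequality, finds the asymptotics of its best constant, and applies it to the TVI. Section 5 lists some remaining questions.

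## 2 Preliminaries

This section fixes notation and records the tests for monotonicity used later.

Let $\mathbb T_{m,n}$ denote the real tensors of order $m$ and dimension $n$. For $\mathcal A\in\mathbb T_{m,n}$, put $(\mathcal Ax^{m-1})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}$. Throughout, we write
$$k:=m-1,\quad F(x):=\mathcal Ax^{m-1},\quad p(x):=\mathcal Ax^m=\langle F(x),x\rangle,\quad H(x;d):=d^\top F'(x)d.$$
Every homogeneous polynomial map $\mathbb R^n\to\mathbb R^n$ of degree $k$ arises in this way, so we often specify $\mathcal A$ through $F$. The *symmetric part* of $\mathcal A$ is the symmetric tensor with the same form $p$. Its map is $\nabla p/m$. The unit tensor $\mathcal I$ has the map $(x_1^k,\dots,x_n^k)$.

**Definition 2.1** [9, Definition 4.1]. The tensor $\mathcal A$ is *positive definite on $X$* if $p>0$ on $X\setminus\{0\}$. It is *strictly positive definite on $X$* if $\langle F(x)-F(y),x-y\rangle>0$ for all distinct $x,y\in X$. We omit "on $X$" when $X=\mathbb R^n$.

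We call $\mathcal A$ *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ for all $x,y\in\mathbb R^n$. This is equivalent to $H\ge0$ everywhere [6], and it implies $p\ge0$. Positive definite tensors have even order, so **$m$ is even throughout**.

**Lemma 2.1.**

1. A tensor is strictly positive definite if and only if it is monotone and positive definite. In particular, if $\mathcal A$ is monotone, then $\mathcal A+\varepsilon\mathcal I$ is strictly positive definite for every $\varepsilon>0$.
2. If $F$ is monotone and $M$ is a matrix with $n$ rows, then $z\mapsto M^\top F(Mz)$ is monotone. Strict monotonicity is preserved if $M$ is injective.

**Proof.** Suppose that $\mathcal A$ is monotone and positive definite, and let $d\ne0$. The polynomial $t\mapsto\langle F(y+td),d\rangle$ is nondecreasing and has leading coefficient $p(d)>0$, so it is strictly increasing. The converse follows by taking $y=0$ in Definition 2.1. Part 2 is immediate. $\square$

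When the columns of $M$ form an orthonormal basis of a subspace, we call $M^\top F(M\,\cdot)$ the *restriction* of $F$ to that subspace.

For $n=2$ we use two formulas, both obtained by direct differentiation. If $F=r^k(a(\theta)e_r+b(\theta)e_\theta)$ in polar coordinates, then the symmetric part of $F'$ in the frame $(e_r,e_\theta)$ is $r^{k-1}$ times
$$\begin{pmatrix}ka&\frac12(a'+(k-1)b)\\ \frac12(a'+(k-1)b)&a+b'\end{pmatrix}.\tag{2.1}$$
If $F(x)=x_1^k(u(t),v(t))$ with $t=x_2/x_1$, then the symmetric part of $F'$ is $kx_1^{m-2}$ times
$$S_k[u,v]:=\begin{pmatrix}u-tu'/k&\frac12(u'/k+v-tv'/k)\\ \frac12(u'/k+v-tv'/k)&v'/k\end{pmatrix}.\tag{2.2}$$

We also recall the solvability theorem.

**Lemma 2.2** [9, Theorem 4.3]. If $X$ is closed and convex, $0\in X$, and $\mathcal A$ is strictly positive definite on $X$, then TVI$(X,\mathcal A,q)$ has exactly one solution for each $q$.

## 3 A Tensor and Its Symmetric Part

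The symmetric part of a positive definite matrix is positive definite, but it does not bound the matrix. In this section we show that both statements change with the order.

**Proposition 3.1.** The symmetric part of a strictly positive definite tensor of order four is strictly positive definite.

**Proof.** For $m=4$ we have
$$y^\top\nabla^2p(x)y=2H(x;y)+2H(y;x).$$
Both sides are linear in $F$, so it suffices to check the maps $F(z)=(\ell^\top z)^3c$, which span all homogeneous cubic maps. For these,
$$p(z)=(c^\top z)(\ell^\top z)^3,\qquad H(z;d)=3(c^\top d)(\ell^\top d)(\ell^\top z)^2,\tag{3.1}$$
and the identity follows by differentiating $p$ twice. Thus $p$ is convex, and Lemma 2.1 applies to $\nabla p/m$. $\square$

The next example shows that this fails in every higher order. Hence (1.2) may be nonconvex although the TVI is strictly monotone.

**Example 3.1.** Let $m\ge6$, $n=2$, $j=m-2$, and
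$$a(\theta)=1+\frac4m\cos j\theta,\qquad b(\theta)=-\frac8{mj}\sin j\theta.$$
Then $F=r^k(ae_r+be_\theta)$ defines a strictly positive definite tensor whose form is not convex.

In complex notation $F=r^k(a+ib)e^{i\theta}$. Only the frequencies $1$ and $1\pm j$ occur. They are odd and at most $k$ in absolute value, so $F$ is a homogeneous polynomial map. With $c=\cos j\theta$ and $s=\sin j\theta$, the matrix (2.1) is
$$\begin{pmatrix}k(1+4c/m)&-2s\\-2s&1-4c/m\end{pmatrix}.$$
Its diagonal is positive, and its determinant is $k(1-16/m^2)c^2+(k-4)s^2>0$. So the tensor is strictly positive definite. However, $p=r^ma$ satisfies
$$\frac{\partial^2p}{\partial x_2^2}(1,0)=ma(0)+a''(0)=-\frac{3m^2-20m+16}{m}<0.\qquad\square$$

Although the symmetric part may lose monotonicity, it bounds the whole map.

**Theorem 3.1.** Let $m\ge4$, let $\mathcal A\in\mathbb T_{m,n}$ be monotone, and put $\lambda=\max_{\|x\|=1}\mathcal Ax^m$. Then
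$$\max_{\|x\|=1}\|\mathcal Ax^{m-1}\|\le\frac m{m-2}\,\lambda.\tag{3.2}$$

**Proof.** The case $n=1$ is trivial. Otherwise, fix a unit vector $x$ and restrict $F$ to a plane containing $x$ and $F(x)$. In polar coordinates on this plane, $0\le a\le\lambda$. Set
$$b_0=\frac{2\sqrt k}{k-1},\qquad g=b-\frac a{\sqrt k}.$$
Evaluating the positive semidefinite form (2.1) at $(1/\sqrt k,-1)$ gives
$$g'\ge2(b/b_0-a).$$
At a maximum point of the periodic function $g$, we therefore have $b\le b_0a$. Since $b_0>1/\sqrt k$, it follows that $\max g\le(b_0-1/\sqrt k)\lambda$. Hence $b=g+a/\sqrt k\le b_0\lambda$ everywhere. Reversing the orientation of the plane gives $b\ge-b_0\lambda$. Consequently,
$$\|F(x)\|^2=a^2+b^2\le(1+b_0^2)\lambda^2=\Big(\frac m{m-2}\Big)^2\lambda^2.\qquad\square$$

**Example 3.2.** Let $m\ge4$, and let $J$ be the rotation of $\mathbb R^2$ by $\pi/2$. Then $F(x)=\|x\|^{m-2}(x+b_0Jx)$ defines a strictly positive definite tensor attaining equality in (3.2).

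Here $a=1$ and $b=b_0$, so (2.1) is the rank-one matrix $(\sqrt k,1)^\top(\sqrt k,1)$. Since $p=\|x\|^m$, Lemma 2.1 applies. Appending the components $x_3^k,\dots,x_n^k$ gives equality in every dimension $n\ge2$. $\square$

In the planar example, $F'(x)$ is invertible for $x\ne0$, while its symmetric part is always singular. Thus the skew part of the Jacobian need not be bounded relative to its symmetric part at any nonzero point.

## 4 The TVI and the Polynomial Optimization Problem

Theorem 3.1 depends on a Euclidean structure, which may be badly adapted to $p$. To compare (1.1) with (1.2), we need an estimate in terms of $p$ alone.

**Definition 4.1.** Let $\rho_m$ be the supremum of
$$R(x,y):=\frac{\langle F(x),y\rangle^m}{p(x)^{m-1}p(y)}$$
over all $n$, all strictly positive definite $\mathcal A\in\mathbb T_{m,n}$, and all nonzero $x,y$.

By restriction, it suffices to take $n=2$. The maps $x\mapsto x+bJx$, $b\in\mathbb R$, show that $\rho_2=\infty$.

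### 4.1 A Hölder Inequality

**Theorem 4.1.** For $m\ge4$, every monotone tensor of order $m$ satisfies
$$(y^\top\mathcal Ax^{m-1})^m\le\rho_m(\mathcal Ax^m)^{m-1}\mathcal Ay^m\quad\text{for all }x,y.\tag{4.1}$$
Moreover, $\rho_4=16$, $\rho_m\le15(m-1)$, and $\limsup_{m\to\infty}\rho_m/m\le2e$.

**Proof.** Once $\rho_m<\infty$ is known, (4.1) follows by considering $\mathcal A+\varepsilon\mathcal I$ and letting $\varepsilon\to0$. So let $\mathcal A$ be strictly positive definite. We may assume that $p(x)=p(y)=1$ and $v:=\langle F(x),y\rangle>0$. We must bound $v^m$.

For $m=4$ we use the identity
$$9H(x;x-y)+2H(x+y;2x-y)+H(x-2y;x+y)=18\big(3p(x)+p(y)-2\langle F(x),y\rangle\big).$$
To check it, use (3.1), put $r=\ell^\top x$ and $s=\ell^\top y$, and compare the coefficients of $c^\top x$ and $c^\top y$. It reduces to
$$\begin{aligned}9r^2(r-s)+4(2r-s)(r+s)^2+(r+s)(r-2s)^2&=18r^3,\\-9r^2(r-s)-2(2r-s)(r+s)^2+(r+s)(r-2s)^2&=6s^3-12r^3.\end{aligned}$$
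Since $H\ge0$, we get $v\le2$. Example 3.2, with $\|x\|=1$ and $y=F(x)/2$, has $v=2$. Thus $\rho_4=16$.

Now let $m\ge6$ and put $w=\langle F(y),x\rangle$. Monotonicity at the pair $sx,y$ gives
$$s^m-vs^{m-1}-ws+1\ge0\qquad(s\in\mathbb R).$$
Take $s=\sigma v$ and $s=-\tau v$, where $\sigma,\tau\in(0,1)$. Divide each inequality by $|s|$ and add. The terms in $w$ cancel, leaving
$$v^m\big[\sigma^{k-1}(1-\sigma)-\tau^{k-1}(1+\tau)\big]\le\frac1\sigma+\frac1\tau.$$
For $\sigma=1-1/k$ we have $\sigma^{k-1}\ge1/e$, so
$$v^m\Big[\frac1e-k\tau^{k-1}(1+\tau)\Big]\le k\Big(\frac k{k-1}+\frac1\tau\Big).$$
Taking $\tau=1/3$ and using $k\ge5$ gives $v^m\le\frac{17}4(\frac1e-\frac{20}{243})^{-1}k<15k$. For any fixed $\tau$, the same inequality gives $\limsup\rho_m/m\le e(1+1/\tau)$. Now let $\tau\to1$. $\square$

### 4.2 Asymptotics of the Best Constant

The last argument used monotonicity on only two lines. One may ask *whether a polynomial map of degree $k$, monotone on the whole plane, can come close to this bound*. It can.

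**Theorem 4.2.** As $m\to\infty$ through even integers, $\rho_m/m\to2e$.

We will construct a map that is nearly extremal along a segment of the line $x_1=1$ ending at $(1,1)$. The difficulty is to continue it monotonically beyond $(1,1)$ while hardly changing its value there. The following lemma does this in the rescaled variable $z=(k-1)\log t$.

For $(U,W):\mathbb R\to\mathbb R^2$, the limiting form of (2.2) is
$$\Sigma[U,W]:=\begin{pmatrix}U-U'&\frac12(U'+W-W')\\ \frac12(U'+W-W')&W'\end{pmatrix}.$$
Put
$$P=\operatorname{diag}(1,0),\qquad\omega(z)=e^{z/4}+e^{3z/4},\qquad\Omega(z)=\omega(z)I+(1+|z|)P.$$

**Lemma 4.1.** For every $\varepsilon>0$ there are $\kappa>0$ and a finite sum
$$E(z)=(0,ce^z)+\sum_je^{\lambda_jz}d_j,\qquad c\in\mathbb R,\quad d_j\in\mathbb R^2,\quad\lambda_j\in[\tfrac14,\tfrac34],$$
such that $\|E(0)\|_1\le\varepsilon$ and
$$(1-z)P+\Sigma[E](z)\succeq\kappa\,\Omega(z)\quad\text{for all }z\in\mathbb R.\tag{4.2}$$

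**Proof.** *Step 1: a smooth model.* Let $B(z)=(-z,1)$, so that $\Sigma[B]=(1-z)P$. Let $T_0$ equal $B$ for $z\le0$ and $(0,e^z)$ for $z\ge0$. This function is locally Lipschitz, and $\Sigma[T_0]\succeq0$ for $z\ne0$.

For $\delta\in(0,1)$, let $T$ be the convolution of $T_0$ with an even smooth probability density supported in $[-\delta,\delta]$. Since $\Sigma$ is linear with constant coefficients, $\Sigma[T]\succeq0$. Moreover, $T=B$ for $z\le-1$, and $T=(0,c_0e^z)$ for $z\ge1$ with some constant $c_0$. Also $T(0)\to B(0)$ as $\delta\to0$.

*Step 2: a positive margin.* For $g_\lambda=(1-\lambda,\lambda)^\top$ we have $\Sigma[e^{\lambda z}g_\lambda]=e^{\lambda z}g_\lambda g_\lambda^\top$. Put
$$G=e^{z/4}g_{1/4}+e^{3z/4}g_{3/4}+e^zg_1.$$
For $z\le-1$, we have $\omega\le2e^{z/4}$ and
$$\Sigma[T+\delta G]\succeq\tfrac12(1+|z|)P+\delta e^{z/4}\big(P+g_{1/4}g_{1/4}^\top\big).$$
For $z\ge-1$, we have $\|\Omega\|=O(e^{3z/4})$ and
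$$\Sigma[T+\delta G]\succeq\delta e^{3z/4}\big(g_{3/4}g_{3/4}^\top+e^{-1/4}g_1g_1^\top\big).$$
The constant matrices in the last parentheses of both estimates are positive definite. Hence $\Sigma[T+\delta G]\succeq2\kappa\Omega$ on $\mathbb R$ for some $\kappa=\kappa(\delta)>0$.

*Step 3: approximation by exponentials.* Let $Y$ be the space of $C^1$ functions $\varphi$ for which $(|\varphi|+|\varphi'|)/\omega$ tends to $0$ at $\pm\infty$, normed by the supremum of this quotient. Cutting off and mollifying shows that $C_c^\infty$ is dense in $Y$. We claim that the functions $e^{\lambda z}$, $\frac14<\lambda<\frac34$, span a dense subspace of $Y$.

By the Hahn–Banach and Riesz theorems, a continuous linear functional on $Y$ has the form
$$\Lambda\varphi=\int\frac\varphi\omega\,d\mu_0+\int\frac{\varphi'}\omega\,d\mu_1$$
with finite signed measures $\mu_0,\mu_1$. The function $\lambda\mapsto\Lambda(e^{\lambda z})$ is holomorphic in the strip $\frac14<\operatorname{Re}\lambda<\frac34$. Suppose that it vanishes for real $\lambda$. Then it vanishes throughout the strip. For $\varphi\in C_c^\infty$, Fourier inversion gives $\varphi(z)=\int\psi(s)e^{(1/2+is)z}\,ds$ with a Schwartz function $\psi$, so $\Lambda\varphi=0$ by Fubini's theorem. Thus $\Lambda=0$, which proves the claim.

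The function $D=T-B-(0,c_0e^z)$ equals $(0,-c_0e^z)$ for $z\le-1$ and $(z,-1)$ for $z\ge1$. Its components therefore belong to $Y$. Choose a finite combination $\tilde D$ of the above exponentials, with coefficients in $\mathbb R^2$, such that
$$\|\Sigma[\tilde D-D]\|\le\kappa\omega,\qquad\|\tilde D(0)-D(0)\|_1\le\delta.$$
Set $E=\tilde D+(0,c_0e^z)+\delta G$. Then $B+E=T+\delta G+(\tilde D-D)$, and (4.2) follows from Step 2. Finally, $\|E(0)\|_1\le\|T(0)-B(0)\|_1+4\delta$, which is at most $\varepsilon$ for small $\delta$. $\square$

**Proof of Theorem 4.2.** By Theorem 4.1, only the lower bound is needed. Fix $\varepsilon>0$, $L\in(1,2)$ and an integer $N\ge1$. Take $E$ and $\kappa$ from Lemma 4.1.

*Step 1: the polynomial map.* Put
$$t_0=1-L,\qquad\tau=\frac{1-t}L,\qquad h(\tau)=\Big(1+\frac\tau N\Big)^{N-1},$$
and define the polynomials
$$\alpha(t)=L\tau h(\tau),\qquad\beta(t)=(1-\tau)h(\tau).$$
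They satisfy
$$\alpha(t_0)=Lh(1),\quad\beta(t_0)=0,\quad\alpha(1)=0,\quad\alpha'(1)=-1,\quad\beta(1)=1,\quad\beta'(1)=\frac1{NL}.\tag{4.3}$$
Let $s=1-h'(\tau)/h(\tau)=(1+\tau)/(N+\tau)$. Then $\alpha'+\beta=-\tau h\,(2-s)$ and $\beta'=h\,(s+\tau-\tau s)/L$. For $-1\le t<1$ we have $0<\tau<2$ and $0<s\le1$, so
$$\alpha>0,\qquad4\alpha\beta'-(\alpha'+\beta)^2=\tau h^2s\,(4-\tau s)>0.\tag{4.4}$$
For large odd $k$, define
$$E_k(t)=(0,ct^k)+\sum_jt^{\lfloor\lambda_jk\rfloor}d_j,\qquad(u,v)=(k\alpha,\beta)+E_k.$$
Both $u$ and $v$ have degree at most $k$. Thus $F_k(x)=x_1^k(u,v)(x_2/x_1)$ is a homogeneous polynomial map of degree $k$.

*Step 2: positivity near $t=1$.* Let $|t-1|\le\eta$ with $\eta>0$ small, and put $z=(k-1)\log t$ and $\Delta=\eta+1/k$. The implied constants in this step do not depend on $k$, $\eta$ or $t$.

By (4.3), the $(1,1)$ entry of $S_k[k\alpha,\beta]$ is $1-z+O(\Delta)(1+|z|)$. Its off-diagonal entry is $O(|t-1|+1/k)$, and its $(2,2)$ entry is at least $1/(2NLk)$. Since $k(|t-1|+1/k)^2=O(\Delta)(1+|z|)$, taking the Schur complement gives
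$$S_k[k\alpha,\beta]\succeq\big(1-z-O(\Delta)(1+|z|)\big)P.$$

Next, $S_k[0,ct^k]=\operatorname{diag}(0,ce^z)=\Sigma[0,ce^z]$ exactly. For $\varphi(t)=t^{\lfloor\lambda_jk\rfloor}$ we have $\varphi=e^{\lambda_jz}(1+O(\Delta))$, and both $\varphi'/k$ and $t\varphi'/k$ are $e^{\lambda_jz}(\lambda_j+O(\Delta))$. As $e^{\lambda_jz}\le\omega(z)$, it follows that
$$\|S_k[E_k](t)-\Sigma[E](z)\|=O(\Delta)\,\omega(z).$$
Together with (4.2), these estimates give $S_k[u,v]\succeq(\kappa-O(\Delta))\Omega(z)$. We now fix $\eta\in(0,1)$ so small that $S_k[u,v]\succ0$ on $[1-\eta,1+\eta]$ for all large $k$.

*Step 3: positivity along the segment.* Fix $t_1\in(-1,t_0)$. On $[t_1,1-\eta]$, both $E_k$ and $E_k'$ are exponentially small in $k$. Hence, with $M_k=\operatorname{diag}(k^{-1/2},k^{1/2})$,
$$M_kS_k[u,v]M_k\longrightarrow\begin{pmatrix}\alpha&\frac12(\alpha'+\beta)\\ \frac12(\alpha'+\beta)&\beta'\end{pmatrix}$$
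uniformly on this interval. The limit is positive definite by (4.4). So, for large $k$, the symmetric part of $F_k'$ is positive definite on
$$C=\{x:\ x_1\ne0,\ t_1<x_2/x_1<1+\eta\}.$$

*Step 4: the rest of the plane.* Choose $\mu\in(2/L,4/L^2)$ and put
$$Q_0(x)=x_1^2+\mu(x_2-x_1)(x_2-t_0x_1).$$
This form is positive definite, because $Q_0(0,1)=\mu>1$ and $\min_tQ_0(1,t)=1-\mu L^2/4>0$. Clearly $Q_0(1,t)>1$ for $t\notin[t_0,1]$. Also,
$$Q_0(1,t)-t^2=(t-1)\big(\mu(t-t_0)-t-1\big)>0\qquad(|t|>1),$$
since the second factor is increasing, negative at $-1$ and positive at $1$. Thus $Q_0(x)>\|x\|_\infty^2$ for every nonzero $x\notin C$. By compactness, there is $\nu\in(0,1)$ such that $Q:=(1-\nu)Q_0$ satisfies $Q\ge(1+\nu)\|x\|_\infty^2$ outside $C$.

Define
$$F=F_k+\nabla(Q^{m/2}).$$
The absolute values of the coefficients of $F_k$ sum to $O(k)$, so $\|F_k'(x)\|=O(k^2)\|x\|_\infty^{m-2}$. On the other hand,
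$$\nabla^2(Q^{m/2})\succeq\tfrac m2\,Q^{m/2-1}\,\nabla^2Q\succeq0,$$
and $Q^{m/2-1}\ge(1+\nu)^{m/2-1}\|x\|_\infty^{m-2}$ outside $C$. For large $m$, this Hessian therefore dominates $F_k'$ outside $C$. In view of Step 3, $F$ is monotone on $\mathbb R^2$.

*Step 5: evaluation.* Let $\xi=(1,t_0)$ and $\zeta=(1,1)$. Since $Q(\xi)=Q(\zeta)=1-\nu$ and $|t_0|<1$, it follows from (4.3) that, up to exponentially small errors,
$$F(\xi)=(kLh(1),0),\qquad F(\zeta)=(0,1)+E(0).$$
Both $\langle F(\xi),\zeta\rangle$ and $p(\xi)$ thus equal $kLh(1)$ up to exponentially small errors, while $p(\zeta)\le1+\varepsilon+o(1)$. Inequality (4.1) now gives
$$\liminf_{m\to\infty}\frac{\rho_m}m\ge\frac{L(1+1/N)^{N-1}}{1+\varepsilon}.$$
Letting $L\to2$, $N\to\infty$ and $\varepsilon\to0$ completes the proof. $\square$

### 4.3 Approximate Optimality of the Solution to the TVI

We can now answer the question of the introduction. Put $\gamma_m=\rho_m^{1/(m-1)}$. By Theorems 4.1 and 4.2,
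$$\gamma_4=2^{4/3},\qquad\gamma_m=1+\frac{\log(2em)+o(1)}m.$$

**Theorem 4.3.** Let $m\ge4$, let $\mathcal A\in\mathbb T_{m,n}$ be monotone, and let $x^*$ solve TVI$(X,\mathcal A,q)$. With $f$ and $f_*$ as in (1.2), the following hold.

1. $f(x^*)-f_*\le(1-\frac1m)(\gamma_m-1)\,\mathcal A(x^*)^m$.
2. If $0\in X$, then $\gamma_mf(x^*)\le f_*\le f(x^*)\le0$.
3. If $q=0$, then $f_*\le f(x^*)\le\rho_mf_*$.

In each part the constant is the best possible, even for strictly positive definite tensors with $n=2$.

**Proof.** Let $y\in X$. By (1.1), $q^\top(y-x^*)\ge p(x^*)-\langle F(x^*),y\rangle$. Hence
$$f(y)-f(x^*)\ge\tfrac1mp(y)+(1-\tfrac1m)p(x^*)-\langle F(x^*),y\rangle.$$
By (4.1) and Young's inequality,
$$\langle F(x^*),y\rangle\le(1-\tfrac1m)\gamma_mp(x^*)+\tfrac1mp(y).$$
These two estimates prove part 1.

If $0\in X$, then (1.1) with $y=0$ gives $q^\top x^*\le-p(x^*)$. Thus $(1-\frac1m)p(x^*)\le-f(x^*)$, and part 2 follows from part 1. If $q=0$, then $0\le p(x^*)\le\langle F(x^*),y\rangle$, and (4.1) gives $p(x^*)\le\rho_mp(y)$. This proves part 3.

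For sharpness, take a strictly positive definite tensor on $\mathbb R^2$ and points $x,y$ with $\langle F(x),y\rangle>0$ and $R=R(x,y)$ close to $\rho_m$. Rescaling $x$ or $y$ does not change $R$.

First scale $y$ so that $\langle F(x),y\rangle=p(y)$, and take $q=-F(x)$. Then $x$ solves the TVI on any $X$ containing it, and $R=(p(y)/p(x))^{m-1}$. Therefore
$$f(x)=-(1-\tfrac1m)p(x),\qquad f(y)=-(1-\tfrac1m)p(y)=R^{1/(m-1)}f(x).\tag{4.5}$$
With $X=\mathbb R^2$, this shows that parts 1 and 2 are sharp.

For part 3, scale $y$ so that $\langle F(x),y\rangle=p(x)$, and let $X$ be the segment $[x,y]$. Then $x$ solves TVI$(X,\mathcal A,0)$, and $f(x)/f(y)=R$. $\square$

Lemma 2.2 assumes strict positive definiteness only on $X$. It remains to decide *for which sets this weaker hypothesis gives an approximation guarantee*. The answer depends only on the tangent cone at $0$.

**Theorem 4.4.** Let $m\ge4$, and let $X$ be closed and convex with $0\in X$. Let $V$ be the span of $X$, and let $K$ be the closure of the cone generated by $X$.

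1. If $K$ is $V$ or a half-space of $V$, then $\gamma_mf(x^*)\le f_*$ for every $q$ and every $\mathcal A$ that is strictly positive definite on $X$.
2. Otherwise, for every $\gamma>0$ there are $q$ and $\mathcal A$, strictly positive definite on $X$, such that $f_*<\gamma f(x^*)<0$.

**Proof.** Any two points of $\operatorname{cone}X$ can be moved into $X$ by a common positive scaling. In part 1, homogeneity and continuity therefore show that $F$ is monotone on $K$. Hence $H(x;d)\ge0$ for all $d\in V$ and all $x$ in the relative interior of $K$. Since $H$ is continuous and even in $x$, and $K\cup(-K)=V$, the restriction of $F$ to $V$ is monotone. Both (1.1) and (1.2) can be posed in $V$, where Theorem 4.3 applies.

In part 2, the dual cone of $K$ in $V$ is pointed and is neither $\{0\}$ nor a ray. It thus contains two linearly independent functionals. They give a linear map $\pi:\mathbb R^n\to\mathbb R^2$ with $\pi(V)=\mathbb R^2$ and $\pi(X)\subseteq\mathbb R_+^2$. After a linear change of coordinates in $\mathbb R^2$, the closure of the convex cone $\pi(\operatorname{cone}X)$ is exactly $\mathbb R^2_+$. This cone then contains the open quadrant.

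Let $G(w)=(-w_2^k,\ kw_1w_2^{k-1})$. The symmetric part of $G'$ is $\operatorname{diag}(0,k(k-1)w_1w_2^{k-2})$, so $G$ is monotone on $\mathbb R^2_+$. Hence, for $\varepsilon>0$,
$$F(z)=\pi^\top G(\pi z)+\varepsilon\,\mathcal Iz^{m-1}$$
defines a tensor that is strictly positive definite on $X$. For $\delta\in(0,1)$, choose $x,y\in\operatorname{cone}X$ with $\pi x=(1,1)$ and $\pi y=(\delta,1)$. As $\varepsilon\to0$,
$$\langle F(x),y\rangle\to k-\delta,\qquad p(x)\to k-1,\qquad p(y)\to(k-1)\delta.$$
Choosing first $\delta$ and then $\varepsilon$ small, we obtain $\langle F(x),y\rangle>0$ and $R(x,y)>\gamma^{m-1}$. Scale $y$ so that $\langle F(x),y\rangle=p(y)$, and then scale both points by a common factor into $X$. With $q=-F(x)$, the unique solution is $x^*=x$, and (4.5) gives $f_*\le f(y)<\gamma f(x^*)<0$. $\square$

In particular, the guarantee holds whenever $0$ is an interior point or a smooth boundary point of $X$. For the tensor complementarity problem, where $X=\mathbb R^n_+$ with $n\ge2$, it holds under strict positive definiteness on $\mathbb R^n$, but not under strict positive definiteness on the orthant alone.

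## 5 Conclusions

A monotone tensor of even order at least four is controlled by its symmetric part, uniformly in the dimension. The sharp Euclidean constant is $m/(m-2)$. The sharp constant $\rho_m$ in the Hölder inequality is $16$ in order four and is asymptotic to $2em$. Consequently, the solution of the TVI approximately solves a polynomial optimization problem, even when that problem is nonconvex. We leave two questions open.

**Question 5.1.** What is the exact value of $\rho_m$ for $m\ge6$? Example 3.2 gives $\rho_m\ge(m/(m-2))^m$, which is exact for $m=4$ but, by Theorem 4.2, not for large $m$.

**Question 5.2.** Which forms equal $\mathcal Ax^m$ for some monotone tensor $\mathcal A$? They are precisely the convex forms when $m\le4$, and Example 3.1 shows that the class is larger when $m\ge6$.

## References

[1] Banach, S.: Über homogene Polynome in $(L^2)$. Studia Math. 7, 36–44 (1938)

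[2] Bauschke, H.H., Wang, X., Yao, L.: Rectangularity and paramonotonicity of maximally monotone operators. arXiv:1201.4220 (2012)

[3] Brezis, H., Haraux, A.: Image d'une somme d'opérateurs monotones et applications. Israel J. Math. 23, 165–186 (1976)

[4] Correa, J.R., Schulz, A.S., Stier-Moses, N.E.: A geometric approach to the price of anarchy in nonatomic congestion games. Games Econom. Behav. 64, 457–469 (2008)

[5] El Khadir, B.: On sum of squares representation of convex forms and generalized Cauchy–Schwarz inequalities. arXiv:1909.07546 (2019)

[6] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)

[7] Han, D., Sun, J., Ang, M.: New bounds for the price of anarchy under nonlinear and asymmetric costs. Optimization 63(2), 271–284 (2014)

[8] Perakis, G.: The "price of anarchy" under nonlinear and asymmetric costs. Math. Oper. Res. 32(3), 614–628 (2007)

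[9] Wang, Y., Huang, Z.-H., Qi, L.: Introduction to tensor variational inequalities. arXiv:1701.07677 (2017)
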